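# How far can a root of maximal multiplicity be split? The asymptotically sharp dominance radius for single-delay retarded equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real characteristic root of maximal multiplicity $2n$ of a retarded equation of order $n$ with one delay $\tau$ is known to be dominant. This paper determines, to leading order in $n$, how far apart the $2n$ roots may be moved. For every $d<1$ and all sufficiently large $n$, any $2n$ points in a disc of radius $dn/\tau$ can be assigned as roots, with complex coefficients if necessary, and a rightmost one is then dominant. For every $n$, examples with real coefficients show that dominance can fail in discs of any radius larger than $j_{n-1/2}/\tau$, where $j_{n-1/2}\sim n$ is the first positive zero of the Bessel function $J_{n-1/2}$.

## 1. Introduction

Consider the retarded equation

$$y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^{n-1}\alpha_ky^{(k)}(t-\tau)=0,\tag{1}$$

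where $\tau>0$ and the coefficients are complex unless stated otherwise. Its exponential growth rate is the largest real part of a root of the quasipolynomial

$$\Delta(s)=s^n+\sum_{k=0}^{n-1}a_ks^k+e^{-s\tau}\sum_{k=0}^{n-1}\alpha_ks^k.\tag{2}$$

Roots are always counted with multiplicity.

**Definition 1.** A root of $\Delta$ is *dominant* if no root has a larger real part.

With $2n$ coefficients one can hope to assign $2n$ roots, but this helps in stabilization only if the remaining roots stay to the left. Mazanti, Boussaada and Niculescu (2020) showed that they do when the assigned roots coincide. The full proof for arbitrary $n$ is in Mazanti, Boussaada and Niculescu (2021).

**Theorem 2 (Mazanti, Boussaada, Niculescu).** *For $s_0\in\mathbb R$, exactly one choice of real coefficients makes $s_0$ a root of multiplicity $2n$ of (2). All other roots then satisfy $\operatorname{Re}s<s_0$.*

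This property, called multiplicity-induced dominance, extends to neutral equations (Boussaada et al., 2022). The multiple root splits under perturbations (Michiels et al., 2017), so it is natural to ask whether proximity of the roots is enough. Dominance of distinct assigned roots has been established for special configurations. Examples are $n+1$ real roots when the delayed polynomial is constant (Bedouhene et al., 2020), and a conjugate pair of double roots when $n=2$ (Mazanti, Boussaada, Niculescu and Vyhlídal, 2020). Here the configuration is arbitrary, and we ask two questions.

**(Q1)** In how large a disc can any $2n$ points be assigned as roots of $\Delta$, with a dominant root among them?

**(Q2)** What goes wrong in larger discs?

Theorem 4 shows that the critical radius is asymptotic to $n/\tau$, and that beyond it an unassigned root can lie arbitrarily far to the right.

Assigning roots of (2) is a rational interpolation problem for the exponential. Claeys and Wielonsky (2013) treat the diagonal version by Riemann–Hilbert methods for nodes of size $O(n^{1-\epsilon})$. The determinant of the problem is a Harish-Chandra–Itzykson–Zuber integral, and the preprint Novak (2020) gives its nonvanishing in a range that corresponds to radius $\epsilon n$, for an unspecified $\epsilon>0$. Neither work concerns dominance. Equations (5) below are the endpoint equations of Claeys and Wielonsky, who solve them perturbatively. We solve them up to the critical radius, and we use a contour that need not surround the nodes. The Bessel zero in our counterexample is the one with which Carnicer et al. (2023) bound the critical length of a trigonometric interpolation problem; see also Kounchev and Render (2025).

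Section 2 describes the obstruction for $n=2$. Section 3 states and proves the main result, and Section 4 gives two illustrations.

## 2. Motivating example: Loss of dominance at order two

Take $\tau=1$ and set

$$G_2(z)=z^2-4z+6-(2z+6)e^{-z},\qquad F_2(z)=z-2+(z+2)e^{-z}.$$

The function $G_2$ is the quasipolynomial of Theorem 2, with a quadruple root at $0$. The function $F_2$ has a triple root at $0$. Since $F_2(2ix)=4ie^{-ix}(x\cos x-\sin x)$, it also vanishes at $2ij_{3/2}$, where $j_{3/2}\approx4.493$.

**Proposition 3.** *The function $\Delta_\lambda=G_2-\lambda F_2$ has the form (2) and vanishes to order at least three at $0$. As $\lambda\to+\infty$, it has a root tending to $2ij_{3/2}$ and a real root asymptotic to $\lambda$.*

*Proof.* The first assertion is immediate. Since $\Delta_\lambda/\lambda\to-F_2$ locally uniformly, Hurwitz's theorem gives the root near $2ij_{3/2}$. For $x>0$ we have $\lambda^{-2}\Delta_\lambda(\lambda x)\to x(x-1)$, and this limit changes sign at $x=1$. ∎

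Thus four roots in a disc of radius slightly above $j_{3/2}$ give no upper bound on the growth rate. The main result says that the same mechanism is asymptotically extremal at high order.

## 3. Main result

**Theorem 4.** *For every $d\in(0,1)$ there is $n_0(d)$ such that (a) and (b) hold whenever $n\ge n_0(d)$, $\tau>0$, and the points $s_1,\dots,s_{2n}$, not necessarily distinct, lie in a closed disc of radius $dn/\tau$.*

*(a) Exactly one quasipolynomial (2) has $s_1,\dots,s_{2n}$ among its roots. Its coefficients are real if this list is invariant under conjugation.*

*(b) Every zero of $\Delta(s)/\prod_j(s-s_j)$ lies outside the disc and satisfies $\operatorname{Re}s<\max_j\operatorname{Re}s_j$.*

*In the opposite direction:*

*(c) For every $n\ge1$, $\tau>0$, $\rho>j_{n-1/2}$ and $\Lambda>0$, some quasipolynomial (2) with real coefficients has $2n$ roots in a disc of radius $\rho/\tau$ and a real root that exceeds all their real parts by more than $\Lambda$.*

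Let $\rho_n$ be the supremum of the $\rho$ such that any $2n$ roots of any quasipolynomial (2) lying in a closed disc of radius $\rho/\tau$ include a dominant root. Since $j_\nu=\nu+O(\nu^{1/3})$ (Watson, 1944, Chapter XV), we obtain the following.

**Corollary 5.** *One has $\rho_n\le j_{n-1/2}$ and $\rho_n/n\to1$. The same holds if only real coefficients are allowed.*

**Remark 6.** The proof gives no explicit $n_0(d)$ and does not decide whether $\rho_n=j_{n-1/2}$. The $2n$ roots in (c) are not invariant under conjugation. For lists that are invariant, the best radius may be larger than $\rho_n$ and is not determined here.

A complex translation and a scaling preserve the class (2), so we take $\tau=1$ and write

$$\Delta(z)=P(z)+Q(z)e^{-z},\qquad \deg P=n,\quad\deg Q\le n-1,\tag{3}$$

with assigned roots $z_1,\dots,z_{2n}$. In the variable

$$w=\frac{iz}{2n},\tag{4}$$

they become points $w_j$ of a closed disc $\mathcal D$ of *diameter* $d$, and the left half-plane becomes the lower half-plane.

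Sections 3.1 and 3.2 construct a phase function adapted to the $w_j$. Section 3.3 derives the asymptotics of $\Delta$, and Section 3.4 proves dominance.

### 3.1 A priori bounds

Let $r(\zeta)=\sqrt{1-\zeta^2}$ be the branch with positive real part on $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$, and put $A=1/r$. Let $\mu$ be a probability measure on $\mathcal D$. We call $(c,\kappa)\in\mathbb C\times\mathbb C^*$ a *frame* for $\mu$ if $v=(w-c)/\kappa$ maps $\mathcal D$ into the open unit disc and

$$\int vA(v)\,d\mu=0,\qquad\int A(v)\,d\mu=\kappa.\tag{5}$$

Given a frame, write $v=\tanh(t+i\beta)$ with $|\beta|<\pi/4$, and set $x=\tanh t$ and $y=\tan\beta$. Then $|x|,|y|<1$ and

$$v=\frac{x+iy}{1+ixy},\qquad A(v)=(1+ixy)\cosh t\cos\beta .$$

Hence $\kappa_1:=\operatorname{Re}\kappa>0$, and $\kappa_1^{-1}\cosh t\cos\beta\,d\mu$ is a probability measure. Denote its expectation by $\mathbb E$. By (5) and $\int d\mu=1$,

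$$\mathbb Ex=\mathbb Ey=0,\qquad \kappa_1^{-1}=\mathbb E\sqrt{(1-x^2)(1+y^2)}.\tag{6}$$

Finally, define

$$V=\mathbb Ex^2,\qquad U=\mathbb E\,y^2(1-x^2),\qquad m=\max_{\mathcal D}|v|,$$

$$\ell=\min\{\tfrac12,1-m\},\qquad C(\zeta)=\int\frac{A(v)}{\zeta-v}\,d\mu .$$

**Lemma 7.** *Every frame satisfies*

$$m\le d,\qquad\kappa_1^2\ge0.72,\qquad V+\tfrac12U\le0.21,\qquad V/\ell+U<1-\ell,\tag{7}$$

$$\operatorname{Re}\big(\zeta C(\zeta)\big)\ge\kappa_1/4\qquad(1\le|\zeta|\le\infty).\tag{8}$$

*Every $\mu$ has exactly one frame, and this frame is real if $\mu$ is supported on $\mathbb R$.*

*Proof.* Let $v_0$ be the center of the image of $\mathcal D$, and put $p=2|v_0|$ and $m'=m-p$. The image has diameter $m+m'$ and is described by $|v|^2\le2\operatorname{Re}(\bar v_0v)+mm'$. Multiplying by $1+x^2y^2$ gives

$$\begin{aligned}mm'+2\operatorname{Re}\big(\bar v_0(x+iy)\big)&\ge x^2+y^2-mm'x^2y^2-p|xy|\sqrt{x^2+y^2}\\&\ge(1-p/2)(x^2+y^2-x^2y^2).\end{aligned}$$

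The second step uses the arithmetic–geometric mean inequality and $1-p-mm'=(1-m)(1+m')>0$. Put $\Sigma=U+V\le1$. Taking expectations, and applying Jensen's inequality in (6), we get

$$mm'\ge(1-p/2)\Sigma,\qquad \frac{m+m'}d=\frac1{|\kappa|}\le\frac1{\kappa_1}\le\sqrt{1+\Sigma-2V}.\tag{9}$$

In particular $m'\ge0$ and $p\le m$. Therefore

$$m+\Sigma/m-\Sigma/2\le m+m'\le d\,(1+\Sigma/2-V).$$

This gives $m\le d$ and, since $d<1$,

$$\frac V{m(1-m)}+\frac Um<1.\tag{10}$$

For $m\ge\frac12$, this is the last inequality in (7). For $m<\frac12$, it implies $4V+2U<1$, which is again that inequality.

Next, (9) gives $(m+m')^2=p^2+4mm'\ge4\Sigma-\Sigma^2$, so that $3\Sigma+2V<1+\Sigma^2$. Hence $\Sigma<0.382$ and $\kappa_1^2\ge1/(1+\Sigma)>0.72$. Moreover,

$$V+\tfrac12U=\tfrac12(\Sigma+V)\le\min\{\Sigma,\tfrac14(1-\Sigma+\Sigma^2)\}\le0.21,$$

which completes the proof of (7).

For $|\zeta|\ge1$ and $q=|v|$, the point $\zeta/(\zeta-v)$ is within distance $q/(1-q^2)$ of $1/(1-q^2)$. Thus

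$$\frac{\operatorname{Re}(\zeta C(\zeta))}{\kappa_1}\ge\mathbb E\,\frac{1-q\sqrt{1+x^2y^2}}{1-q^2}\ge\frac1{1+m}-\frac{V}{2(1-m^2)}\ge\frac14,$$

because $V<1-m$ by (10). This proves (8).

For existence and uniqueness, put $a=c-\kappa$ and $b=c+\kappa$. Equations (5) are equivalent to $E_+=E_-=0$, where

$$E_\pm=\int\Big(\frac{w-a}{b-w}\Big)^{\pm1/2}d\mu-\frac{b-a}2 .$$

At a frame,

$$\partial_aE_+=\partial_bE_-=0,\qquad\partial_bE_+=-C(1)/\kappa,\qquad\partial_aE_-=-C(-1)/\kappa,$$

so the Jacobian is invertible by (8). By (7) and $|\kappa|\le(1-d^2)^{-1/2}$, all frames lie in a compact subset of $\{\kappa\ne0,\ m<1\}$.

Fix $w_0\in\operatorname{supp}\mu$. The implicit function theorem now continues each frame uniquely, in both directions, along the whole segment $(1-\lambda)\delta_{w_0}+\lambda\mu$, $0\le\lambda\le1$. At $\lambda=0$ the only frame is $(w_0,1)$, which gives existence and uniqueness. If $\mu$ is supported on $\mathbb R$, the equations commute with conjugation, so the continuation stays real. ∎

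### 3.2 Signs of the phase

For $\zeta\in\Omega$, define

$$\Phi(\zeta)=\kappa r(\zeta)+\int\log\frac{\zeta-v}{1-\zeta v+r(\zeta)r(v)}\,d\mu .\tag{11}$$

With $\zeta=\tanh u$ and $|\operatorname{Im}u|<\pi/2$, the quotient equals $\tanh\frac12(u-t-i\beta)$, and its denominator does not vanish. The real part of $\Phi$ is single-valued and vanishes at $\pm1$. The logarithm has derivative $r(v)/((\zeta-v)r(\zeta))$. Writing $r(v)=A(v)\big(r(\zeta)^2+\zeta^2-v^2\big)$ and using (5), we find

$$\Phi'(\zeta)=r(\zeta)C(\zeta)\qquad(|\zeta|>m).\tag{12}$$

Let $\Gamma$ be the curve leaving $1$ at angle $\pi/3$ on which $\Phi_0(\zeta)=\int_1^\zeta r(\eta)\,d\eta/\eta$ is real and increasing. Along it, $d\zeta/d\Phi_0=\zeta/r(\zeta)=\sinh u$. This has positive real and imaginary parts in the first quadrant and equals $i+O(\zeta^{-2})$ at infinity. So $\Gamma$ stays in $\operatorname{Re}\zeta\ge1$ and has a vertical asymptote.

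Since $d\Phi=\zeta C(\zeta)\,d\Phi_0$, inequality (8) gives

$$\operatorname{Re}\Phi\ge\tfrac14\kappa_1\Phi_0>0\quad\text{on }\Gamma\setminus\{1\}.\tag{13}$$

The same bound holds on the three reflections of $\Gamma$ in the coordinate axes. Between the endpoints we need the opposite sign.

**Lemma 8.** *One has $\operatorname{Re}\Phi<0$ on $(-1,1)$.*

*Proof.* The argument is symmetric under $(\xi,x)\mapsto(-\xi,-x)$, so let $\xi=\tanh u\in[0,1)$. Put

$$D=1-\xi x,\qquad N=\sqrt{(1+y^2)\big((x-\xi)^2+y^2D^2\big)}-y^2D .$$

The function $N$ is convex in $\xi$, and direct computation gives

$$|x-\xi|\le N\le D,\qquad N^2=(x-\xi)^2+(D-N)^2\sin^2\beta.\tag{14}$$

We will also use the inequality

$$(X-Y)^2\sin^2\beta-Y^2\le X^2y^2\qquad(X,Y\in\mathbb R),\tag{15}$$

obtained by maximizing over $Y$.

The real part of the logarithm in (11) equals

$$-\operatorname{artanh}\frac{\cos\beta}{\cosh(u-t)}=-2\operatorname{artanh}\frac{(D-N)\cosh t\cos\beta}{r(\xi)} .$$

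Jensen's inequality for $\mu$ and $\mathbb ED=1$ therefore give

$$\operatorname{Re}\Phi(\xi)\le\kappa_1r(\xi)-2\operatorname{artanh}\frac{\kappa_1(1-\mathbb EN)}{r(\xi)} .$$

Put $\nu=\kappa_1r(\xi)/2$. The right-hand side is negative if $1-\mathbb EN>(1-\xi^2)\tanh\nu/(2\nu)$.

The function $\tanh\nu/\nu$ is decreasing and is at most $1-\nu^2/3+2\nu^4/15$. Since $\nu^2\ge0.18(1-\xi^2)$ by (7), its value is at most $1-(1-\xi^2)/18$. It thus suffices to prove

$$\mathbb EN<\frac{1+\xi^2}2+\frac{(1-\xi^2)^2}{36}.\tag{16}$$

Note that the right-hand side is at least $\frac{19}{36}+\frac49\xi^2$.

*Case $0\le\xi\le\frac13$.* We claim that

$$(D-N)^2\sin^2\beta-(N-0.57)^2\le\tfrac12y^2(1-x^2).$$

For $-\frac13\le x\le\frac35$ this follows from (15), since $(D-0.57)^2\le0.3$ and $1-x^2\ge0.64$. For $x\le-\frac13$, (14) gives $D-N\le1+x$, and for $x\ge\frac35$ it gives $D-N\le\frac43(1-x)$. In both ranges $(D-N)^2\le\frac12(1-x^2)$, and the claim follows.

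Combining the claim with (14) and (7) yields $1.14\,\mathbb EN\le0.57^2+\xi^2+0.21$. Hence $\mathbb EN\le0.4693+0.878\,\xi^2$. This proves (16) in the present range, and it gives $\mathbb EN\le0.567$ at $\xi=\frac13$.

*Case $\frac12\le\xi<1$.* Write $N=\xi-x+\frac12(1-\xi)^2\Theta$ with $\Theta\ge0$, and put $\eta=\frac12(1-\xi)\Theta\le\Theta/4$. Then (14) becomes

$$(1-x)\Theta=2\eta-\eta^2+(1+x-\eta)^2\sin^2\beta .$$

This has two consequences:

$$\Theta\le\frac{1+x^2y^2}{1-x},\qquad\big(1-2x+(2-x)y^2\big)\Theta\le2(1+x)^2y^2.\tag{17}$$

The first is (15) with $X=x$ and $Y=\eta-1$. For the second, drop the term $-\eta^2\cos^2\beta$ and use $\eta\le\Theta/4$ and $(1+x)\sin^2\beta\le1$.

We deduce the pointwise bound

$$\Theta\le\frac{(x+\ell)^2}\ell+y^2(1-x^2)+\frac1{10},\tag{18}$$

keeping in mind that $(x+\ell)^2/\ell\ge\max\{0,4x\}$.

- Let $x\le\frac25$. The second bound in (17) and maximization over $y^2\ge0$ give
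$$\Theta-y^2(1-x^2)\le\frac{\big(\sqrt2(1+x)-\sqrt{(1-2x)(1-x^2)}\big)_+^2}{2-x}.$$
If $x\le0$, the last square root is at least $1+x$, so the bound is at most $(\sqrt2-1)^2/2<0.1$. If $0\le x\le\frac25$, that root is at least $1-\frac32x$, so the bound is at most $(0.42+2.92x)^2/(2-x)$. This convex function lies below $4x+0.1$ at both endpoints, hence on the whole interval.

- Let $\frac25\le x\le\frac12$. Use the first bound in (17), together with $1/(1-x)\le4x+0.1$ and $x^2/(1-x)\le1-x^2$.

- Let $x\ge\frac12$ and $q=|v|$. Then $\ell\le1-q\le1-x\le x$. The identity $1-q^2=(1-x^2)(1-y^2)/(1+x^2y^2)$ gives $1/(1-q)\ge(1+y^2)/(1-x)$. Consequently, by (17),
$$\frac{(x+\ell)^2}\ell\ge\frac{x^2}{1-q}+2x+1-q\ge\Theta-(q-x).$$
Also $q-x\le(q^2-x^2)/(2x)\le\frac54y^2(1-x^2)$ and $q-x\le\frac12$. Thus $q-x\le y^2(1-x^2)+0.1$.

This proves (18). By (6) and (7), $\mathbb E\Theta\le V/\ell+\ell+U+0.1<1.1$. Inequality (16) is equivalent to $\mathbb E\Theta<1+(1+\xi)^2/18$, so it holds. We also get $\mathbb EN\le0.6375$ at $\xi=\frac12$.

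*Case $\frac13\le\xi\le\frac12$.* Convexity and the two endpoint bounds give $\mathbb EN\le0.426+0.423\,\xi$. The quadratic $\frac49\xi^2-0.423\,\xi+\frac{19}{36}-0.426$ has negative discriminant, so (16) holds here too. ∎

### 3.3 Asymptotics of the quasipolynomial

Take $\mu=\frac1{2n}\sum_j\delta_{w_j}$, with frame $(c,\kappa)$. Put $\zeta=(w-c)/\kappa$ and $v_j=(w_j-c)/\kappa$.

**Lemma 9.** *Fix $d<d'<1$. For all large $n$, uniformly in the nodes, exactly one $\Delta$ of the form (3) with $P$ monic has the roots $z_1,\dots,z_{2n}$. The entire function*

$$h(z)=e^{z/2}\Delta(z)\Big/\prod_j(z-z_j)$$

*has no zero with $|\zeta|\le d'$. Up to a common nonzero factor, the numbers $\gamma_j=h(z_j)Q(z_j)e^{-z_j/2}$ satisfy*

$$\gamma_j=A(v_j)+O(1/n).\tag{19}$$

*Proof.* We construct $\Delta$ from a Riemann–Hilbert problem, using the steepest descent method in the form of Deift et al. (1999, Section 7). Set $\omega(\zeta)=\prod_j(\zeta-v_j)$ and

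$$G(\zeta)=e^{n\kappa r(\zeta)}\prod_j\big(1-\zeta v_j+r(\zeta)r(v_j)\big)^{-1/2}.$$

The function $G$ is holomorphic and zero-free in $\Omega$, and $\omega G^2=e^{2n\Phi}$. At infinity, $G\sim\mathrm{const}\cdot\zeta^{-n}e^{\mp in\kappa\zeta}$ for $\pm\operatorname{Im}\zeta>0$.

On the two real rays $|\zeta|>1$, the boundary values satisfy $\omega G_+G_-=1$. Indeed, the identity $(1-\zeta v)^2-r(\zeta)^2r(v)^2=(\zeta-v)^2$ gives this up to a sign, and the sign is fixed by evaluating at $\pm1$.

*Step 1: the matrix problem.* Orient $\mathbb R$, $\Gamma$ and the reflections of $\Gamma$ from left to right. Let

$$M=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{pmatrix},\qquad\vartheta=\frac\pi4+\frac i2\operatorname{artanh}\zeta .$$

We seek a matrix $S$, holomorphic off these curves and bounded near $\pm1$, with $S=(I+O(1/\zeta))M$ at infinity. The jump $S_-^{-1}S_+$ is to be

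$$\begin{pmatrix}1&e^{2n\Phi}\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\e^{-2n\Phi}&1\end{pmatrix},\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}\tag{20}$$

on $(-1,1)$, on the four nonreal curves, and on the two rays, respectively. The matrix $M$ has exactly the third jump.

Near $\pm1$ we use the standard Airy matrix $\Psi$. It has determinant $1$, and its jumps on the rays $\arg\chi=0,\pm2\pi/3,\pi$ are those in (20) with $\Phi$ replaced by $0$. With $\sigma_3=\operatorname{diag}(1,-1)$ and $L=2^{-1/2}\left(\begin{smallmatrix}1&i\\i&1\end{smallmatrix}\right)$, it satisfies

$$\Psi(\chi)=\chi^{-\sigma_3/4}L\big(I+O(\chi^{-3/2})\big)e^{-\frac23\chi^{3/2}\sigma_3}.$$

In each sector $\Psi$ is the restriction of an entire function, and the expansion remains valid when the rays are turned by less than $\pi/3$.

Near $-1$, take the branch of $\Phi$ that vanishes there. By (8) and (12), $\chi=(-3\Phi/2)^{2/3}$ is conformal on a small disc, and $|\arg\chi'(-1)|$ is uniformly smaller than $\pi/3$. Hence

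$$ML^{-1}(n^{2/3}\chi)^{\sigma_3/4}\,\Psi(n^{2/3}\chi)\,e^{-n\Phi\sigma_3}$$

is bounded, has the jumps (20) in that disc, and equals $(I+O(1/n))M$ on its boundary. Near $1$ the same construction applies, with $\Psi$ and $L$ conjugated by $\sigma_3$. By Lemma 7, both discs can be chosen independently of the nodes and disjoint from $|\zeta|\le d'$.

Let $\widetilde S$ equal these local solutions in the discs and $M$ elsewhere. The jumps required of $S\widetilde S^{-1}$ are $I+O(1/n)$ on the two circles. On the remaining curves they are $I+O(e^{-\epsilon n(1+|\zeta|)})$, by (13) and Lemma 8. The constant $\epsilon>0$ is uniform, because the triples $(\mu,c,\kappa)$ form a weakly compact set up to translation and $\operatorname{Re}\Phi$ is jointly upper semicontinuous.

The jumps are therefore $I+O(1/n)$ in $L^2\cap L^\infty$, and the associated singular integral equation is solved by a Neumann series. Since the jumps are analytic, the resulting estimate holds up to the contours. So $S$ exists, and uniformly

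$$S=(I+O(1/n))\,\widetilde S.\tag{21}$$

*Step 2: recovering $\Delta$.* Call the four regions between a real ray and an adjacent nonreal curve *lenses*. Define

$$Y=S\begin{pmatrix}1&0\\\pm e^{-2n\Phi}&1\end{pmatrix}G^{\sigma_3}$$

in the upper $(+)$ and lower $(-)$ lenses, and $Y=SG^{\sigma_3}$ elsewhere. By (20) and $\omega G_+G_-=1$, the only jump of $Y$ is $\left(\begin{smallmatrix}1&\omega\\0&1\end{smallmatrix}\right)$ on $\mathbb R$.

It follows that $Y_{11}$ is entire, and that the restrictions of $Y_{12}$ to the upper and lower half-planes extend to entire functions. Write them as $Qe^{in\kappa\zeta}$ and $-Pe^{-in\kappa\zeta}$, respectively. The jump relation reads

$$Pe^{-in\kappa\zeta}+Qe^{in\kappa\zeta}=\omega Y_{11}.\tag{22}$$

At infinity, the first row of $S$ is $(1,0)+O(1/\zeta)$ in the upper half-plane and $(0,-1)+O(1/\zeta)$ in the lower one. Outside the lenses, $e^{-2n\Phi}$ decays exponentially. Together with the behavior of $G$, this gives $P=O(\zeta^n)$ and $Q=O(\zeta^{n-1})$ in every region, with $P/\zeta^n$ having a nonzero limit. Hence $P$ and $Q$ are polynomials with $\deg P=n$ and $\deg Q\le n-1$.

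By (4), $e^{-in\kappa\zeta}$ is a constant multiple of $e^{z/2}$. After absorbing constants, (22) therefore defines $\Delta$, and $h$ is a constant multiple of $Y_{11}$. On $|\zeta|\le d'$, estimate (21) gives

$$Y_{11}=G\big(\cos\vartheta+O(1/n)\big)\ne0,\qquad Y_{11}Y_{12}=-\tfrac12A(\zeta)+O(1/n).$$

This proves the assertions about $h$ and $\gamma_j$.

*Step 3: uniqueness.* The polynomials $P$ and $Q$ are coprime. A common zero at a node would contradict (19), and one elsewhere would annihilate a row of the invertible matrix $Y$.

If $\tilde P+\tilde Qe^{-z}$ is another solution, then $P\tilde Q-\tilde PQ$ has degree at most $2n-1$ and vanishes at the $2n$ nodes. It is thus zero, and coprimality gives $(\tilde P,\tilde Q)=(P,Q)$. ∎

### 3.4 Proof of Theorem 4

Lemma 9 gives (a), with reality following from uniqueness. It also shows that $h$ has no zero in the disc. The coefficients of $\Delta$ solve a nonsingular linear system, so they depend analytically on the nodes.

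To finish (b), translate a rightmost node to $0$. We must show that $h$ has no zero with $\operatorname{Re}z\ge0$. Along a compact path of nodes such zeros remain bounded, since $P$ is monic and $\deg Q<n$. They can therefore appear only through the imaginary axis. Below, $f^\sharp(z)=\overline{f(-\bar z)}$.

*Step 1: all nodes imaginary.* The polynomial

$$PP^\sharp-QQ^\sharp=\Delta P^\sharp-Qe^{-z}\Delta^\sharp$$

has degree $2n$ and vanishes at each imaginary root of $\Delta$ with at least the same multiplicity. So $h$ has no imaginary zero. Contracting the nodes to $0$ along the axis and applying Theorem 2 proves (b) in this case.

*Step 2: a first contact.* For general nodes, consider the path

$$z_j(t)=t\operatorname{Re}z_j+i\operatorname{Im}z_j,\qquad0\le t\le1 .$$

Each configuration on it lies in a disc of radius $dn$. Suppose (b) fails. By Step 1 there is a first time $t_*>0$ at which $h$ has a zero $z_*$ in the closed right half-plane. Then $\operatorname{Re}z_*=0$, and $h$ has no zero in the open right half-plane. The velocities $\dot z_j$ are real, nonpositive and not all zero. From now on, everything is evaluated at $t_*$.

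Put $f=e^{z/2}\Delta$, $\varphi=Qe^{-z/2}$ and $\Pi=\prod_j(z-z_j)$. The functions $W=f'\varphi-f\varphi'$ and $\dot f\varphi-f\dot\varphi$ are polynomials of degree at most $2n-1$. Since $f=\Pi h$, comparing principal parts gives

$$\frac W\Pi=\sum_j\frac{\gamma_j}{z-z_j},\qquad\frac{\dot f\varphi-f\dot\varphi}\Pi=-\sum_j\frac{\dot z_j\gamma_j}{z-z_j}.\tag{23}$$

These identities also hold when nodes coincide.

Assume that such a contact occurs for infinitely many $n$. Pass to a subsequence along which the discs $\mathcal D\ni0$, the measures and the frames converge. Denote the limit measure by $\mu$ and its frame by $(c,\kappa)$. We may also assume that the real numbers $w_*=iz_*/(2n)$ converge in $\mathbb R\cup\{\infty\}$. Since $d'<1$ is arbitrary in Lemma 9, their limit belongs to

$$\mathcal K=\{w:|w-c|\ge|\kappa|\}\cup\{\infty\}.$$

This set is disjoint from the limit disc, so it does not contain $0$.

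Normalize the $\gamma_j$ as in (19), and put $K_n(w)=\frac1{2n}\sum_j\gamma_j/(w-w_j)$. Near $\mathcal K$, the functions $wK_n(w)$ converge uniformly to $wC(\zeta)/\kappa$. By (8), this limit has no zero on $\mathcal K$, including at infinity. Hence $W(z_*)\ne0$ for large $n$, so $z_*$ is a simple root. Moreover,

$$\frac{K_n'(w)}{K_n(w)}=-\frac1w+\frac{B_n(w)}{w^2},\tag{24}$$

where the $B_n$ are holomorphic and converge uniformly near $\mathcal K$.

*Step 3: a contact forces all nodes toward the axis.* Let $g=h/(z-z_*)$. The quotient $g^\sharp/g$ is holomorphic in the closed right half-plane and has modulus one on its boundary. It is bounded there, because

$$\frac{f^\sharp}f=\frac{P^\sharp e^{-z}+Q^\sharp}{P+Qe^{-z}}$$

is bounded at infinity. Thus $|g^\sharp|\le|g|$ in that half-plane, and $\operatorname{Re}(g'/g)(z_*)\ge0$.

At $z_*$ we have $W'/W=f''/f'=2\Pi'/\Pi+2g'/g$. Therefore

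$$\operatorname{Re}\Big(\frac{W'}W-\frac{\Pi'}\Pi\Big)(z_*)\ge\operatorname{Re}\frac{\Pi'}\Pi(z_*)=\sum_j\frac{|\operatorname{Re}z_j|}{|z_*-z_j|^2}.$$

We pass to the variable $w$ and use (23) and (24). Since $|w_j|\le1$, and $w_*$ is real and bounded away from $0$, we obtain

$$\sum_{j=1}^{2n}|\operatorname{Im}w_j|\le\mathrm{const}\cdot|\operatorname{Im}B_n(w_*)|.\tag{25}$$

The right-hand side is bounded, so dividing by $2n$ shows that $\mu$ is supported on $\mathbb R$. By Lemma 7, $c$ and $\kappa$ are then real, and the limit of $B_n$ is real on $\mathcal K\cap(\mathbb R\cup\{\infty\})$. The right-hand side of (25) therefore tends to zero, and so does $\max_j|\operatorname{Im}w_j|$.

*Step 4: the root moves in the wrong direction.* By (23), the velocity of the simple root $z_*$ is

$$\dot z_*=\sum_j\theta_j\dot z_j,\qquad\theta_j=\frac{\gamma_j/(1-v_j/\zeta_*)}{\sum_k\gamma_k/(1-v_k/\zeta_*)},$$

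where $\zeta_*$ is the value of $\zeta$ at $z_*$. By Step 3, all $v_j$ are within $o(1)$ of $[-d,d]$, and $1/\zeta_*$ tends to a point of $[-1,1]$.

By (19), the arguments of all the numerators tend to zero uniformly. Hence $\operatorname{Re}\theta_j>0$ for every $j$ when $n$ is large, and $\operatorname{Re}\dot z_*<0$. The root was thus in the open right half-plane just before $t_*$. This contradicts the choice of $t_*$ and proves (b).

*Step 5: sharpness.* Define

$$F_n(z)=\frac{z^{2n-1}}{(n-1)!}\int_0^1t^{n-1}(1-t)^{n-1}e^{-zt}\,dt,$$

$$G_n(z)=\frac{z^{2n}}{(n-1)!}\int_0^1t^{n-1}(1-t)^ne^{-zt}\,dt .$$

Integration by parts shows that both have the form $P+Qe^{-z}$ with real coefficients and $\deg Q=n-1$. The polynomial $P$ is monic, of degree $n-1$ for $F_n$ and of degree $n$ for $G_n$. By Poisson's integral for $J_{n-1/2}$, we have $F_n(2ij_{n-1/2})=0$.

As in Proposition 3, $\Delta_\lambda=G_n-\lambda F_n$ vanishes to order at least $2n-1$ at $0$ and has a root tending to $2ij_{n-1/2}$ as $\lambda\to+\infty$. For large $\lambda$, these $2n$ roots lie in the disc of radius $\rho$ centered at $ij_{n-1/2}$. Since $\lambda^{-n}\Delta_\l(\lambda x)\to x^{n-1}(x-1)$ for $x>0$, there is also a real root asymptotic to $\lambda$. This proves (c). ∎

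## 4. Illustrative examples

Fix $\gamma>0$ and $d\in(0,1)$, and consider the points

$$s=-\gamma\pm i\,\frac{(2k-1)\,d}{2\tau},\qquad k=1,\dots,n .$$

For $n\ge n_0(d)$, Theorem 4 gives a unique equation (1) with these roots, and its coefficients are real. The $2n$ roots are simple, and all the others satisfy $\operatorname{Re}s<-\gamma$. The rightmost real part is the same as for a root of multiplicity $2n$ at $-\gamma$, while neighboring assigned roots remain $d/\tau$ apart at every such order.

For the opposite direction, take $n=3$ and $\tau=1$. Then

$$G_3(z)=z^3-9z^2+36z-60+(3z^2+24z+60)e^{-z},$$

$$F_3(z)=z^2-6z+12-(z^2+6z+12)e^{-z}.$$

For large $\lambda>0$, the quasipolynomial $(G_3-\lambda F_3)(s+\gamma)$ has a quintuple root at $-\gamma$ and a root near $-\gamma+2ij_{5/2}$, where $j_{5/2}\approx5.763$. These six roots lie in the open left half-plane and in a disc of radius $5.8$. The equation is nevertheless unstable, since it has a real root asymptotic to $\lambda$.

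## References

- Bedouhene, F., Boussaada, I., and Niculescu, S.-I. (2020). Real spectral values coexistence and their effect on the stability of time-delay systems: Vandermonde matrices and exponential decay. *C. R. Math.*, 358.
- Boussaada, I., Mazanti, G., and Niculescu, S.-I. (2022). The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions. *C. R. Math.*, 360.
- Carnicer, J.M., Mainar, E., and Peña, J.M. (2023). Spherical Bessel functions and critical lengths. *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.*, 117.
- Claeys, T. and Wielonsky, F. (2013). On sequences of rational interpolants of the exponential function with unbounded interpolation points. *J. Approx. Theory*, 171. arXiv:1112.2887.
- Deift, P., Kriecherbauer, T., McLaughlin, K.T.-R., Venakides, S., and Zhou, X. (1999). Strong asymptotics of orthogonal polynomials with respect to exponential weights. *Comm. Pure Appl. Math.*, 52, 1491–1552.
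- Kounchev, O. and Render, H. (2025). On the critical length conjecture for spherical Bessel functions in CAGD. arXiv:2505.09964.
- Mazanti, G., Boussaada, I., and Niculescu, S.-I. (2020). On qualitative properties of single-delay linear retarded differential equations: Characteristic roots of maximal multiplicity are necessarily dominant. *IFAC-PapersOnLine*, 53(2).
- Mazanti, G., Boussaada, I., and Niculescu, S.-I. (2021). Multiplicity-induced-dominancy for delay-differential equations of retarded type. *J. Differential Equations*, 286, 84–118.
- Mazanti, G., Boussaada, I., Niculescu, S.-I., and Vyhlídal, T. (2020). Spectral dominance of complex roots for single-delay linear equations. *IFAC-PapersOnLine*, 53(2).
- Michiels, W., Boussaada, I., and Niculescu, S.-I. (2017). An explicit formula for the splitting of multiple eigenvalues for nonlinear eigenvalue problems and connections with the linearization for the delay eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 38.
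- Novak, J. (2020). On the complex asymptotics of the HCIZ and BGW integrals. arXiv:2006.04304.
- Watson, G.N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press.
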